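# One observation per active coefficient: variational Bayes for regression with large groups and Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coordinate ascent variational inference (CAVI) for the grouped horseshoe prior when the number of coefficients $p$ may far exceed the sample size $n$. The design is standard Gaussian, the global scale is $1/n$, and the number of groups $G$ satisfies $G\log\{e(n+p)/G\}\le cn$ for a small constant $c$. We run CAVI from a cold start and update the error variance, by at most a factor of two, only when the local scales have settled. Without noise, the iterates converge with high probability to any fixed vector whose active groups hold at most $(1-\kappa)n$ coefficients, where $\kappa>0$ is arbitrary and $c$ depends on $\kappa$. No method can go beyond $n$ coefficients, and the group lasso stops near $n/2$ for large groups and $p\gg n$. With noise, the variational mean attains the minimax error for known group norms, with leading constant one and a remainder of order $\sigma\sqrt{G/n}$ up to logarithms. The sparse part of the signal may have any strength, and a dense part of bounded signal-to-noise ratio may be added. Under the same conditions the variational predictive variance is calibrated. For equal group sizes, we also bound the selection errors of the penalized credible region estimator.

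## 1 Introduction

Let the response follow the grouped linear model
$$y=\sum_{g=1}^G X_g\beta_g^0+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),\tag{1}$$
where $X_g$ has $p_g$ columns, $p=\sum_g p_g$ and $\sigma\ge0$. A group may be a basis expansion, a factor with many levels, or the output of one assay. Such groups are often long, so $p$ can be much larger than $n$ while $G$ is much smaller.

Yu and Dang (2026) fit (1) by running CAVI under the grouped horseshoe prior (Xu et al., 2016). They then sparsify the output with a penalized credible region (Bondell and Reich, 2012). Their theory assumes bounded group sizes and $p=o(n)$, and gives the variational mean the same rate as least squares. It therefore does not show what is gained by learning one scale per group. They also list the absence of uncertainty quantification as a limitation.

For $p>n$, variational theory mostly concerns distributions that maximize, or nearly maximize, the evidence lower bound (ELBO). Contraction rates are known for individual coefficients (Bai et al., 2020; Ray and Szabó, 2022) and for groups (Komodromos et al., 2023; Lin et al., 2023). These results allow general designs and very many groups, but they neither identify the leading constant nor show that an algorithm finds the optimum. Huang et al. (2026) observe that the convergence analyses of CAVI by Bhattacharya et al. (2025) and Pati (2026) do not cover sparse regression with $p>n$. For the related method of sparse Bayesian learning (Tipping, 2001), Xiao and Slock (2026) describe stationary points without groups, under regularity assumptions. Zhang and Rao (2013) report strong empirical recovery by its block version.

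Exact constants are known for other procedures. With large equal groups and $k$ active coefficients, the group lasso needs $n\approx(2-k/p)k$ noiseless Gaussian observations (Stojnic, 2009, 2013). Donoho et al. (2013) show through state evolution that message passing with James–Stein shrinkage approaches the ideal $n\approx k$, in an iterated limit with equal groups and $p\asymp n$. With noise, Dicker (2016) obtains the exact minimax risk for one group. Ignatiadis and Lolas (2021) attain the best group ridge risk, also for correlated designs, with a fixed number of groups of random coefficients. They use moment equations and cross-validation, partly because the likelihood is not concave.

We make three contributions. All assume a standard Gaussian design, global scale $1/n$, and $G\log\{e(n+p)/G\}\le cn$.

1. For arbitrary $\beta^0$ and $\sigma$, every approximately stationary point of the ELBO that leaves a fixed fraction of residual degrees of freedom has the error of an oracle that knows all group norms, up to a small remainder. Its predictive variance is calibrated.
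2. A suitable schedule of the CAVI updates reaches such a point from a cold start. This holds when $\beta^0$ is an arbitrary vector on groups of total size at most $(1-\kappa)n$, plus a vector of norm $O(\sigma)$. If $\sigma=0$, the iterates converge to $\beta^0$.
3. For these signals the oracle error is a minimax lower bound. For equal group sizes we also obtain a selection guarantee for the estimator of Yu and Dang.

Sections 2 and 3 describe the model and the algorithm, Section 4 states the results, and Section 5 discusses their limits. Complete proofs are in supplementary sections A to F.

## 2 Problem setup

For a set of groups $T$, write $p_T=\sum_{g\in T}p_g$, and let $X_T$ collect the corresponding columns. For a vector or a diagonal matrix, the subscript $T$ sets the other blocks to zero. A matrix $D=\mathrm{diag}(d_1I_{p_1},\dots,d_GI_{p_G})$ is called *block scalar*. We write $\|\cdot\|$ for the Euclidean and operator norms, and put
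$$N=n+p,\qquad H=G\log(eN/G).$$

### 2.1 Grouped horseshoe prior

The prior is
$$\beta_g\mid\sigma^2,b_g\sim N(0,\tau\sigma^2b_g^{-1}I_{p_g}),\qquad b_g\mid c_g\sim\mathrm{Ga}(1/2,c_g),\qquad c_g\sim\mathrm{Ga}(1/2,1).$$
We fix $\tau=1/n$ and use the scale-invariant limit $\pi(\sigma^2)\propto1/\sigma^2$ of the inverse gamma prior. Outside the prior and its variational approximation, $\sigma$ denotes the true value.

### 2.2 Oracle benchmark

Let $\theta_g=\|\beta_g^0\|^2/p_g$, with block scalar matrix $\Theta$, and define
$$R(\theta)=\min_{J\in\mathbb R^{p\times n}}\left\{\|(I-JX)\Theta^{1/2}\|_F^2+\sigma^2\|J\|_F^2\right\}.\tag{2}$$
This is the Bayes risk, given $X$, under the prior $N(0,\Theta)$. It is nondecreasing in each $\theta_g$.

## 3 Coordinate ascent variational inference

We use the mean-field family $q(\beta)q(\sigma^2)q(b)q(c)$. A *state* is a pair $(\lambda,v)$, where $\lambda_g=1/\mathbb E_qb_g$ and $v=1/\mathbb E_q\sigma^{-2}$. Put $\gamma_g=v\lambda_g/n$, with block scalar matrix $\Gamma$. The optimal $q(\beta)$ at this state is $N(\mu,\Sigma)$, where
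$$V=vI+X\Gamma X^\top,\quad J=\Gamma X^\top V^{-1},\quad \mu=Jy,\quad \Sigma=(X^\top X/v+\Gamma^{-1})^{-1}.\tag{3}$$
After optimizing $q(\beta)$ and $q(c)$, the quantity $-2\,\mathrm{ELBO}$ equals a constant plus
$$f(\lambda,v)=\log\det V+y^\top V^{-1}y+\sum_g\log\{(1+\lambda_g)^2/\lambda_g\}.$$
Define
$$e_g=p_g+\frac{\lambda_g-1}{\lambda_g+1}-\frac{\mathbb E_q\|\beta_g\|^2}{\gamma_g},\qquad e_0=n-y^\top V^{-1}y.$$
The CAVI updates of $q(b_g)$ and $q(\sigma^2)$ are, respectively,
$$\lambda_g\leftarrow\lambda_g\{1-e_g/(p_g+1)\},\qquad v\leftarrow v(1-e_0/N).\tag{4}$$

We use three properties of a state, each of which can be checked from the data.

- It is *settled* if $|e_g|\le1/2$ for all $g\ge1$.
- It is *$\eta$-stationary* if it is settled and $|e_0|\le\eta$.
- It is *$\delta$-regular* if its residual degrees of freedom, $n-\mathrm{tr}(XJ)=v\,\mathrm{tr}\,V^{-1}$, are at least $\delta n$.

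### 3.1 Update schedule

**Algorithm 1.** Fix a tolerance $\eta\ge1$. Start at $\lambda_g=1$ and $v=v_0:=2\|y\|^2/n$. In each cycle, compute (3) and take one of three actions.

1. If the state is not settled, update every $\lambda_g$ by (4).
2. If it is settled and $|e_0|>\eta$, update $v$ by (4), truncating the multiplier to $[1/2,2]$.
3. Otherwise, stop.

Yu and Dang update $v$ in every cycle. Delaying that update turns CAVI into a continuation method in the noise level. Related devices appear in reweighted least squares (Daubechies et al., 2010) and in the spike-and-slab lasso (Moran et al., 2019).

### 3.2 Penalized credible region estimator

For a tuning parameter $t>0$, the estimator of Yu and Dang is
$$\widetilde\beta=\operatorname*{argmin}_b\ (b-\mu)^\top\Sigma^{-1}(b-\mu)+t\sqrt{v/n}\,\sum_g\frac{\sqrt{p_g}\,\|b_g\|}{(\mathbb E_q\|\beta_g\|)^2}.\tag{5}$$
It selects $\widehat{\mathcal A}=\{g:\widetilde\beta_g\ne0\}$. The target is $\mathcal A^0=\{g:\beta_g^0\neq0\}$.

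## 4 Theoretical justification

The letters $c,C,c_0,C_0$ denote positive constants. They depend only on $\delta$ in Theorem 1, and only on $(\kappa,K)$ in the other theorems. We use the following assumptions.

- **(B1)** *Gaussian design.* The entries of $X$ are independent $N(0,1)$ and independent of $\varepsilon$. The pair $(\beta^0,\sigma)\ne(0,0)$ is deterministic.
- **(B2)** *Number of groups.* $C_0H\le\eta\le c_0n$, with $C_0$ sufficiently large and $c_0$ sufficiently small.
- **(B3)** *Sparse plus dense signal.* For some $\kappa\in(0,1)$ and $K\ge0$, there is a set $\mathcal A$ with $p_{\mathcal A}\le(1-\kappa)n$ and $\|\beta^0_{\mathcal A^c}\|^2\le K\sigma^2$.

The choice $\eta=H\log(n/H)$ satisfies (B2) whenever $H/n$ is small enough. For equal group sizes $d$ and $p\asymp n$, this only requires $d$ to exceed a constant. (B2) also allows unequal groups, $p/n\to\infty$, and groups larger than $n$. (B3) places no upper or lower bound on $\beta^0_{\mathcal A}$. Note that $e^{-H}\le1/N$.

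The first result describes stationary points, however they were computed. It does not use (B3).

**Theorem 1.** *Fix $\delta\in(0,1)$ and assume (B1) and (B2). With probability at least $1-Ce^{-H}$, every $\delta$-regular, $\eta$-stationary state satisfies*
$$\|\mu-\beta^0\|\le\sqrt{R(\theta)}+C\sqrt{\{\sigma^2+R(\theta)\}\,\eta/n},\tag{6}$$
$$\left|(v+\mathrm{tr}\,\Sigma)-(\sigma^2+\|\mu-\beta^0\|^2)\right|\le Cv\sqrt{\eta/n},\qquad |v-\sigma^2|\le Cv\sqrt{\eta N}/n.\tag{7}$$

*Proof outline.* We differentiate $f$ in the direction of the true variance components. The derivative is close to minus a squared distance to those components, so stationarity forces this distance to be small. See supplementary sections C and D. ∎

Bound (6) is an analogue, for $p>n$, of the oracle inequalities for blockwise Stein shrinkage (Cavalier and Tsybakov, 2001). Good behavior of linear covariance likelihoods is known when many independent copies of $y$ are observed (Zwiernik et al., 2017; Fengler et al., 2021). Here there is one copy.

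Bound (7) quantifies uncertainty. For a new observation $(x_*,y_*)$, the error $y_*-x_*^\top\mu$ is $N(0,\sigma^2+\|\mu-\beta^0\|^2)$ given the data. Hence $x_*^\top\mu\pm z_{\alpha/2}\sqrt{v+\mathrm{tr}\,\Sigma}$ has conditional coverage $1-\alpha+O(\sqrt{\eta/n})$. If $\eta N=o(n^2)$, then $\mathrm{tr}\,\Sigma$ also equals the actual squared error up to $o(v)$.

The main result concerns the iterates.

**Theorem 2.** *Assume (B1) to (B3). There is $\delta=\delta(\kappa,K)>0$ such that the following hold with probability at least $1-Ce^{-H}$.*

*(a) If $\sigma>0$, Algorithm 1 stops within $CnN\log(Nv_0/\sigma^2)$ cycles. Its final state is $\delta$-regular and $\eta$-stationary, with $\sigma^2/4\le v\le C\sigma^2$. It satisfies (7) and*
$$\|\mu-\beta^0\|\le\sqrt{R(\theta)}+C\sigma\sqrt{\eta/n}.$$

*(b) If $\sigma=0$, Algorithm 1 does not stop. From the first settled state onward, the mean after $k$ cycles satisfies*
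$$\|\mu^{(k)}-\beta^0\|^2\le CNv_0\exp\{-ck/(nN)\}.$$

*Proof outline.* At each noise level, irregular states have a much larger objective than a reference value. A halving of $v$ uses up only a bounded part of this margin, and settling the local scales restores it. See supplementary section E. ∎

The sample size in Theorem 2 cannot be improved to first order. If $p_{\mathcal A}>n$, then $X_{\mathcal A}$ has a null space, so even noiseless data with $\mathcal A$ known do not determine $\beta^0$.

Suppose that $\beta^0$ is supported on $\mathcal A$ and $\sigma>0$. Taking least squares on $\mathcal A$ in (2) gives $R(\theta)\le\sigma^2\mathrm{tr}(X_{\mathcal A}^\top X_{\mathcal A})^{-1}$. The diagonal entries of this inverse are reciprocals of $\chi^2_{n-p_{\mathcal A}+1}$ variables. So if $\eta=o(p_{\mathcal A})$, then
$$\|\mu-\beta^0\|^2\le\{1+o_p(1)\}\,\frac{\sigma^2p_{\mathcal A}}{n-p_{\mathcal A}}.$$
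This is the error of least squares on the true support, and no minimum signal strength is needed.

The next result shows that the leading term in Theorem 2(a) is optimal. Let $\mathcal B(\theta)=\{\beta:\|\beta_g\|^2\le p_g\theta_g\text{ for all }g\}$.

**Theorem 3.** *Assume (B1), (B2) and $\sigma>0$. Let $\theta$ be such that (B3) holds for vectors with $\|\beta_g\|^2=p_g\theta_g$. For every estimator $\widehat\beta$, which may depend on $\theta$ and $\sigma$, there is $\beta^0\in\mathcal B(\theta)$ under which, with probability at least $1-Ce^{-H}$,*
$$\|\widehat\beta-\beta^0\|\ge\sqrt{R(\theta)}-C\sigma\sqrt{H/n}.$$

*Proof outline.* Following Pinsker (1980), we condition a Gaussian prior on $\mathcal B(\theta)$. See supplementary section F. ∎

Since $R$ is monotone, Algorithm 1 is minimax with constant one over every such $\mathcal B(\theta)$ with $R(\theta)\gg\sigma^2\eta/n$. It uses neither $\theta$ nor $\sigma$.

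**Theorem 4.** *Assume (B1) to (B3), $\sigma>0$ and $p_g=d$ for all $g$. Suppose that $n\|\beta_g^0\|^2\ge\rho\sigma^2$ for $g\in\mathcal A^0$, where $0<\rho\le d$. Apply (5) to the output of Algorithm 1 with $0<t\le\min(\rho,n/G)$. With probability at least $1-Ce^{-H}$,*
$$|\widehat{\mathcal A}\,\triangle\,\mathcal A^0|\le C\left(\eta d/t^2+Gt/\rho\right).$$

*Proof outline.* Most fitted scales $\gamma_g$ are close to $\theta_g$, and (5) approximately thresholds them. See supplementary section F. ∎

The misclassified fraction of groups therefore vanishes when $\sqrt{d\eta/G}\ll t\ll\rho$ and $t\le n/G$. For example, take $G=n^{1/4}$, $d=n^{5/4}$ and $t=n^{2/3}$, with half of the groups having squared norm $\sigma^2/G$. The fraction is then $O(n^{-1/12}\log^2n)$, although each group has more coefficients than there are observations.

## 5 Conclusion

With large groups and a Gaussian design, coordinate ascent under the grouped horseshoe prior attains the optimal sample size and the optimal error constant, and its predictive variance is calibrated. The analysis does not cover correlated designs, a fitted $\tau$, or $G$ comparable to $n$. Theorem 1 says nothing about irregular stationary points. We have also not shown that updating $v$ in every cycle avoids them, although regularity of the output can always be checked.

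---

# Supplementary material

## A Primer to proofs

### A.1 The variational objective

Put $u=V^{-1}y$, $s_g=\mathrm{tr}(X_g^\top V^{-1}X_g)$ and $h_g=(\lambda_g-1)/(\lambda_g+1)$. Since $\mu=\Gamma X^\top u$ and $\Sigma=\Gamma-\Gamma X^\top V^{-1}X\Gamma$,
$$\gamma_g(\|X_g^\top u\|^2-s_g)=h_g-e_g.\tag{8}$$

**Lemma 1.** *Every state has $f\ge n\log v$. Each update in Algorithm 1 lowers $f$ by at least $c/N$.*

*Proof.* The first claim follows from $V\succeq vI$. The optimal $q(b_g)$ is gamma with shape $(p_g+1)/2$, $q(c_g)$ is exponential with some mean $m_g$, and $q(\sigma^2)$ is inverse gamma with shape $N/2$. For such factors and Gaussian $q(\beta)$, $-2\,\mathrm{ELBO}$ is a constant plus
$$N\log v+\frac{\mathbb E_q\|y-X\beta\|^2}{v}-\log\det\Sigma+\sum_g\Big\{(p_g+1)\log\lambda_g+\frac{\mathbb E_q\|\beta_g\|^2}{\gamma_g}+2m_g\Big(1+\frac1{\lambda_g}\Big)-2\log m_g\Big\}.$$
Minimizing over $q(\beta)$ and $m_g$ gives (3), $m_g=\lambda_g/(1+\lambda_g)$, and the objective $f$. At this minimizer, the terms containing expectations sum to $p+y^\top u$.

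Hold $q(\beta)$ and $m_g$ fixed. Multiplying $\lambda_g$ by $x$ changes the display by $(p_g+1)(\log x+x^*/x-x^*)$, where $x^*=1-e_g/(p_g+1)$. The same holds for $v$, with $N$ in place of $p_g+1$ and $x^*=1-e_0/N$. Minimizing over $x$ gives (4). For $x$ between $1$ and $x^*$,
$$\log x+x^*/x-x^*\le-(x-1-\log x).$$
In action 1, some group has $|x-1|\ge1/\{2(p_g+1)\}$. In action 2, $|x-1|\ge1/N$. Either way the display falls by at least $c/N$, and reoptimizing $q(\beta)$ and $m_g$ lowers it further. ∎

### A.2 Two reductions

*Random signs.* Rotating the columns within each group preserves the law of $X$. If $\beta^0$ is rotated accordingly, all quantities in Theorems 1, 2 and 4 are unchanged. The probabilities in these theorems thus depend on $\beta^0$ only through $\theta$. We may therefore take $\beta^0=\Theta^{1/2}\zeta$, where $\zeta$ consists of independent uniform signs, independent of $(X,\varepsilon)$. Put $\xi=(\varepsilon,\zeta)\in\mathbb R^N$.

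*Scaling.* When studying a single state, we divide $y,\beta^0,\sigma$ by $\sqrt v$, so that $v=1$ and $\gamma_g=\lambda_g/n$. All events below hold simultaneously for all such scalings. In these units put $\omega_g=n/(1+\lambda_g)$, with block scalar matrix $\Omega$. We have $J=\Sigma X^\top$, $I-JX=\Sigma\Gamma^{-1}$, and
$$z^\top V^{-1}z=\min_b\{\|z-Xb\|^2+b^\top\Gamma^{-1}b\},\quad\text{attained at }b=Jz.\tag{9}$$

### A.3 Cited inequalities

Besides Gaussian concentration and Anderson's inequality, we use three results.

*Hanson–Wright* (Rudelson and Vershynin, 2013). Let $\xi$ have independent entries, each standard normal or a uniform sign. For a fixed matrix $Z$ and $x\ge1$, each of the following has probability at least $1-2e^{-x}$:
$$|\xi^\top Z\xi-\mathrm{tr}\,Z|\le C(\sqrt x\|Z\|_F+x\|Z\|),\qquad \big|\|Z\xi\|-\|Z\|_F\big|\le C\sqrt x\|Z\|.\tag{10}$$

*Gordon's inequality* (in the form of Thrampoulidis et al., 2015). Let the matrix $Y$ and the vectors $z,z'$ be independent and standard Gaussian, and let $\psi$ be continuous. For every $x$,
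$$\mathbb P\Big(\min_{\|w\|=1}\{\|Yw\|+\psi(w)\}<x\Big)\le2\,\mathbb P\Big(\|z'\|+\min_{\|w\|=1}\{z^\top w+\psi(w)\}\le x\Big).$$

*Smallest singular value* (Davidson and Szarek, 2001). A $k\times m$ standard Gaussian matrix with $k\le m$ has smallest singular value at least $\sqrt m-\sqrt k-x$, with probability at least $1-e^{-x^2/2}$.

## B Properties of the Gaussian design

**Lemma 2.** *Fix $\delta\in(0,1)$ and let $G\le c(\delta)n$. With probability at least $1-Ce^{-cn}$, the following hold for all block scalar $D$, all $d_0\in\mathbb R$, and all sets of groups $T$.*

*(a) $\|X_g\|_F^2\le2np_g$ for all $g$, and*
$$\|XDX^\top-\mathrm{tr}(D)I\|\le C(\sqrt n\|D\|_F+n\|D\|),\qquad\|XDX^\top-\mathrm{tr}(D)I\|_F\le Cn\|D\|_F.$$

*(b) For all $a\in\mathbb R$ and $w\in\mathbb R^p$,*
$$\|a\varepsilon+Xw\|\ge(1-\delta/16)\sqrt{n(a^2+\|w\|^2)}-\sum_g\sqrt{p_g}\,\mathrm{dist}(w_g,\mathbb R\zeta_g).$$

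*(c) If $p_T>(1-\delta/4)n$, then at least $(1-\delta/2)n$ eigenvalues of $X_TX_T^\top$ exceed $cn$.*

*(d) If $p_T\le(1-\delta/4)n$, let the columns of $U$ be an orthonormal basis of the orthogonal complement of the range of $X_T$. Then $\|U^\top X_g\|_F^2\ge cnp_g$ for $g\notin T$, and*
$$\|U^\top(d_0I+XD_{T^c}X^\top)U\|_F\ge c\left(n\|D_{T^c}\|_F+\sqrt n\,|d_0+\mathrm{tr}\,D_{T^c}|\right).$$

*Proof.* (a) The first claim is a $\chi^2$ bound. For the second, apply (10) to $X^\top z$, with $z$ in a $1/4$-net of the sphere and $x$ a large multiple of $n$. The left side is a seminorm in $D$, and the right side is a norm on $\mathbb R^G$. A $1/2$-net with $5^G$ points therefore makes the bound uniform in $D$.

For the third claim, let $Y$ be standard Gaussian with $m$ rows. For fixed $Z$, the ratio $\|YZ\|_F^2/\|Z\|_F^2$ is a convex combination of $\chi_m^2$ variables. By Jensen's inequality and the Chernoff bound,
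$$\mathbb E\|YZ\|_F^{2m}\le(3m)^m\|Z\|_F^{2m},\qquad\mathbb P\left(\|YZ\|_F^2<m\|Z\|_F^2/2\right)\le e^{-cm}.\tag{11}$$
Let $Y'$ be an independent copy of $Y$. The matrix $YDY^\top-Y'DY'^\top$ has conditional mean $YDY^\top-\mathrm{tr}(D)I$ given $Y$. Rotating the pair $(Y,Y')$ shows that it has the law of $YDY'^\top+Y'DY^\top$. Two uses of (11) then bound the $L^{2m}$ norm of $\|YDY^\top-\mathrm{tr}(D)I\|_F$ by $6m\|D\|_F$. Markov's inequality and a $1/2$-net give, for $G\le cm$ and with probability at least $1-e^{-m}$,
$$\|YDY^\top-\mathrm{tr}(D)I\|_F\le Cm\|D\|_F\quad\text{for all }D.\tag{12}$$

(b) This adapts the argument of Raskutti et al. (2010). Condition on $\zeta$, and apply Gordon's inequality to $[\varepsilon,X]$ with $\psi$ equal to the sum in (b). Write $z=(z_0,z_1,\dots,z_G)$, and split $z_g$ into parts parallel and orthogonal to $\zeta_g$. By Cauchy–Schwarz, the minimum on the right of Gordon's inequality is at least $-F$, where
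$$F^2=z_0^2+\sum_g\|z_g^\parallel\|^2+\sum_g(\|z_g^\perp\|-\sqrt{p_g})_+^2.$$
Here $F$ is $1$-Lipschitz and $\mathbb EF^2\le2G+1$. Concentration of $F$ and of $\|z'\|$ proves (b).

(c) Apply the singular value bound to the first $\lceil(1-\delta/2)n\rceil$ rows of $X_T$. Then use interlacing and a union bound over the $2^G$ sets $T$.

(d) Given $X_T$, the matrix $Y=U^\top X_{T^c}$ is standard Gaussian with $m\ge\delta n/4$ rows. The first claim follows from (11). Write $D$ for the restriction of $D$ to $T^c$, and split the rows of $Y$ into halves $Y_1,Y_2$. For fixed $D$, (11) gives $\|Y_1DY_2^\top\|_F\ge cm\|D\|_F$. By (12), a net with $C^G$ points extends this to all $D$. Since $Y_1DY_2^\top$ is a block of $d_0I+YDY^\top$, we obtain the first term of the lower bound. The second follows from it, (12) and the triangle inequality. Finally, take a union bound over $T$. ∎

From now on we work on this event, for the finitely many values of $\delta$ that occur. For $D\succeq0$, part (a) and $\|D\|_F^2\le\|D\|\,\mathrm{tr}\,D$ give
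$$(\tfrac12\mathrm{tr}\,D-Cn\|D\|)I\preceq XDX^\top\preceq C(\mathrm{tr}\,D+n\|D\|)I.\tag{13}$$

## C Properties of regular states

In this section $v=1$. Every state satisfies
$$s_g\le\min(2np_g,\,p_g/\gamma_g)\le3p_g\omega_g.\tag{14}$$
At a settled state, (8) gives
$$\gamma_g\big|\|X_g^\top u\|^2-s_g\big|\le\tfrac32,\qquad\|X_g^\top u\|^2\le s_g+6\omega_g\le9p_g\omega_g.\tag{15}$$
For the second bound, note that $h_g-e_g<0$ if $\lambda_g<1/3$, and $1/\gamma_g\le4\omega_g$ otherwise.

**Lemma 3.** *There is $L_1=L_1(\delta)\ge1$ such that, at every $\delta$-regular state, the set $T=\{g:\lambda_g>L_1\}$ satisfies*
$$p_T\le(1-\delta/4)n,\qquad\mathrm{tr}\,\Gamma_{T^c}\le C,\qquad\|X\Gamma_{T^c}X^\top\|\le C.$$
*Moreover $\|J\|^2\le\|\Sigma\|\le C/n$. If $z=a\varepsilon+Xw$ and $w_g\in\mathbb R\zeta_g$ for all $g\notin T$, then*
$$na^2+w^\top\Omega w+n\|Jz-w\|^2\le Cz^\top V^{-1}z.\tag{16}$$

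*Proof.* If $p_T>(1-\delta/4)n$, Lemma 2(c) gives $\mathrm{tr}\,V^{-1}\le\delta n/2+n/(cL_1)$. This contradicts regularity for large $L_1$. Regularity also gives $\lambda_{\min}(V)\le1/\delta$, so (13) yields both bounds on $\Gamma_{T^c}$.

For any $b$, apply Lemma 2(b) to $(a,w-b)$. The distance there is at most $\|w_g-b_g\|$ on $T$ and at most $\|b_g\|$ off $T$. So the subtracted sum is at most
$$(1-\delta/8)\sqrt n\,\|w-b\|+(\mathrm{tr}\,\Gamma_{T^c})^{1/2}(b^\top\Gamma^{-1}b)^{1/2}.$$
Therefore
$$na^2+n\|w-b\|^2\le C\{\|z-Xb\|^2+b^\top\Gamma^{-1}b\}.$$
Taking $a=0$ and $w=0$ bounds $\|\Sigma\|$, and $JJ^\top=\Sigma X^\top X\Sigma\preceq\Sigma$. For (16), take $b=Jz$ and use (9) together with $w^\top\Omega w\le n\|w-b\|^2+b^\top\Gamma^{-1}b$. ∎

The next lemma recovers the variance components from the covariance matrix.

**Lemma 4.** *At a $\delta$-regular state, $s_g\ge cp_g\omega_g$ for all $g$. For $d_0\in\mathbb R$ and block scalar $D$, put $\Delta=d_0I+XDX^\top$ and $\Delta_0=d_0I+XD_{T^c}X^\top$. Then*
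$$\|\Omega D\|_F+\|\Delta_0\|_F+\sqrt n\,|d_0+\mathrm{tr}\,D_{T^c}|\le C\|V^{-1/2}\Delta V^{-1/2}\|_F.$$

*Proof.* Take $U$ from Lemma 2(d). Lemma 3 gives $U^\top VU\preceq CI$, and $V^{1/2}U(U^\top VU)^{-1/2}$ has orthonormal columns. Hence
$$V^{-1}\succeq cUU^\top,\qquad\|U^\top\Delta_0U\|_F=\|U^\top\Delta U\|_F\le C\|V^{-1/2}\Delta V^{-1/2}\|_F.$$
The first inequality and Lemma 2(d) bound $s_g$ off $T$. By (16), $Z=X_T^\top V^{-1}X_T$ dominates $c\,\Omega$ on the coordinates of $T$, which bounds $s_g$ on $T$.

The second inequality and Lemma 2(d) bound $n\|D_{T^c}\|_F$ and $\sqrt n\,|d_0+\mathrm{tr}\,D_{T^c}|$. Lemma 2(a) then bounds $\|\Delta_0\|_F$. Since $V\succeq I$, the triangle inequality bounds $\|V^{-1/2}XD_TX^\top V^{-1/2}\|_F$. The square of this norm is $\mathrm{tr}(ZD_TZD_T)$. Replacing each factor $Z$ by $c\,\Omega$ in turn can only decrease the trace, so it is at least $c^2\|\Omega D_T\|_F^2$. ∎

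Put $a_g=\omega_g\theta_g$. For a set of groups $E$, let $\theta'$ be $\theta$ with the entries in $E$ set to zero, and define
$$W=[\sigma I,\ X\Theta'^{1/2}],\qquad y_E=X\beta_E^0,\qquad\ell=W^\top V^{-1}y_E,$$
$$B=V^{-1/2}WW^\top V^{-1/2},\qquad P=W^\top V^{-1}W,\qquad M=JW-[0,\ \Theta'^{1/2}].$$
The matrices $B$ and $P$ have the same nonzero eigenvalues, and
$$y=W\xi+y_E,\qquad\mu-\beta^0=M\xi+(Jy_E-\beta_E^0).\tag{17}$$

**Lemma 5.** *Fix $\delta$ and $L$, and let $H\le cn$. Outside an event of probability $Ce^{-H}$, the following holds for every $\delta$-regular state and every $E$ such that*
$$\sigma^2\le L,\qquad\sum_gp_ga_g\le Ln,\qquad\max_{g\notin E}a_g\le L.$$
*We have $\|B\|\le C$, $\|M\|\le C/\sqrt n$, and*
$$|\xi^\top(P^2-P)\xi-\mathrm{tr}(B^2-B)|\le C(\sqrt H\|B-I\|_F+H),$$
$$\big|\|M\xi\|-\|M\|_F\big|\le C\sqrt{H/n},\qquad|\ell^\top\xi|+|\ell^\top P\xi|\le C(\sqrt H\|\ell\|+H).$$

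*Proof.* The parameters $\lambda_g$ and $\theta_g$ are unbounded, so we first change coordinates. Let $S_0,S_1$ be block scalar, with entries $(1+\lambda_g)^{-1/2}$ and $\{\lambda_g/(1+\lambda_g)\}^{1/2}$. Apply (9) to the response $z+X\Omega^{-1/2}w$, and substitute $b=\Gamma^{1/2}(S_1w+S_0x)$. The criterion and the estimation error become
$$\|z+n^{-1/2}X(S_0w-S_1x)\|^2+\|S_1w+S_0x\|^2,\qquad\sqrt n\,(b-\Omega^{-1/2}w)=S_1x-S_0w.\tag{18}$$
This is a least squares problem in $x$, with Gram matrix
$$\mathcal G=S_1X^\top XS_1/n+S_0^2=S_1\Sigma^{-1}S_1/n.$$
By Lemma 3, $\mathcal G$ dominates both $S_0^2$ and $cS_1^2$. Since $S_0^2+S_1^2=I$, we get $\mathcal G\succeq cI$.

For any $\xi'\in\mathbb R^N$, the response $W\xi'$ corresponds to $(z,w)=A\xi'$, where $A=\mathrm{diag}(\sigma I,\Omega^{1/2}\Theta'^{1/2})$. By (13), $\|X\Omega\Theta'X^\top\|\le Cn$, so the criterion at $x=0$ is at most $C\|\xi'\|^2$. This bounds both the minimum value and $x^\top\mathcal Gx$ at the minimizer. Thus $\|B\|=\|P\|\le C$ and $\sqrt n\|M\|\le C$.

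The response $y_E$ corresponds to $(0,w_E)$, where $w_E=\Omega^{1/2}\beta_E^0$. This vector has squared norm at most $Ln$, and lies in the span of the blocks $\zeta_g$, $g\in E$.

Fix $E$ and condition on $X$ and $\zeta_E$. By (18), each of $P$, $\sqrt nM$ and $\ell/\sqrt n$ is a polynomial of bounded degree in $X/\sqrt n$, its transpose, $\mathcal G^{-1}$, and the parameters $(S_0,S_1,A,w_E/\sqrt n)$. These parameters lie in a bounded subset of a normed space of dimension at most $4G+1$. Restrict them to the set where $\mathcal G\succeq cI$, a condition on $X$ and $\lambda$ alone. Since $\|X\|^2/n\le CN/G$ by (13), the three maps are Lipschitz on this set, in operator norm, with constant $(eN/G)^C$.

Take a net of this set with mesh $(eN/G)^{-C'}$, for large $C'$. It has at most $e^{CH}$ points. Because $A$ vanishes on $E$, the forms in the lemma involve only the coordinates of $\xi$ on which we have not conditioned. Apply (10) with $x=CH$ to $P^2-P$, $M$, $\ell^\top$ and $\ell^\top P$, at every net point and for every $E$.

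With probability at least $1-e^{-cn}$ we have $\|\xi\|^2\le2N$. Moving to the nearest net point then changes the quadratic forms, traces and linear forms by at most $G$. It changes $\|P^2-P\|_F$, $\|\ell\|$, $\|P\ell\|$, $\sqrt n\|M\xi\|$ and $\sqrt n\|M\|_F$ by at most $\sqrt G$, and the operator norms of $P^2-P$ and $\sqrt nM$ by at most $1$. Finally, $\|P^2-P\|_F\le\|B\|\|B-I\|_F$. ∎

The next lemma is the main inequality. The set $E$ collects the groups whose scale is badly underestimated.

**Lemma 6.** *Fix $\delta$ and $L$, and let $H\le cn$. Outside an event of probability $Ce^{-H}$, every settled, $\delta$-regular state with $y^\top u\le Ln$ admits a set $E$ for which the conclusions of Lemma 5 hold, and*
$$p_E+n\|Jy_E-\beta_E^0\|^2\le CH,\qquad\tfrac12\|B-I\|_F^2\le(1-\sigma^2)e_0+CH.\tag{19}$$

*Proof.* Applying (16) to $y$ gives $\sigma^2\le C$ and $\sum_gp_ga_g\le Cn$. Let $E=\{g:a_g>L_2\}$ with $L_2\ge1$, and put $Q=y_E^\top V^{-1}y_E$. By (16),
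$$\sum_{g\in E}p_ga_g+n\|Jy_E-\beta_E^0\|^2\le CQ,$$
with $C$ independent of $L_2$. By (15), for a large enough constant $L_2$,
$$y_E^\top u\le\sum_{g\in E}\|\beta_g^0\|\|X_g^\top u\|\le3\sum_{g\in E}p_g\sqrt{a_g}\le\frac{CQ}{\sqrt{L_2}}\le\frac Q2.$$
Fix this $L_2$ and apply Lemma 5. We have $y_E^\top u=Q+\ell^\top\xi$ and $\|\ell\|^2\le\|B\|Q$. Hence $Q/2\le C(\sqrt{HQ}+H)$, so $Q\le CH$. This proves the first bound.

Let $\Delta=WW^\top-V=(\sigma^2-1)V+X(\Theta'-\sigma^2\Gamma)X^\top$. The derivative of $\log\det V+y^\top V^{-1}y$ in the direction $\Delta$ is $\mathcal D=\mathrm{tr}(V^{-1}\Delta)-u^\top\Delta u$. By (15),
$$\mathcal D=(\sigma^2-1)e_0+\sum_g(\theta_g'-\sigma^2\gamma_g)(s_g-\|X_g^\top u\|^2)\ge(\sigma^2-1)e_0-CG.$$
On the other hand, (17) and Lemma 5 give
$$u^\top\Delta u=\|P\xi+\ell\|^2-\xi^\top P\xi-2\ell^\top\xi-Q\ge\mathrm{tr}(B^2-B)-C\sqrt H\|B-I\|_F-CH.$$
Since $\mathrm{tr}(V^{-1}\Delta)=\mathrm{tr}(B-I)$, it follows that
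$$\mathcal D\le-\|B-I\|_F^2+C\sqrt H\|B-I\|_F+CH\le-\tfrac12\|B-I\|_F^2+CH.$$
Comparing the two bounds on $\mathcal D$ completes the proof. ∎

## D Proof of Theorem 1

Scale to $v=1$. Since $|e_0|\le\eta\le n$, Lemma 6 applies with $L=2$. By (16), $\sigma^2\le C$ and $\|\mu-\beta^0\|\le C$. So (19) gives $\|B-I\|_F^2\le C\eta$.

Put $r=\sqrt{\eta/n}$, $D=\Theta'-\Gamma$ and $d_0=\sigma^2-1$. We have $\omega_g\ge cn$ off $T$ and $\omega_g\ge1/(2\gamma_g)$ on $T$. Lemma 4 therefore yields
$$n\|D_{T^c}\|_F+\|\Gamma^{-1}D_T\|_F+\|\Delta_0\|_F+\sqrt n\,|d_0+\mathrm{tr}\,D_{T^c}|\le C\sqrt\eta.\tag{20}$$
By (17), (19) and Lemma 5,
$$\big|\|\mu-\beta^0\|-\|M\|_F\big|\le Cr.\tag{21}$$

*Estimation.* Let $\Pi$ be the orthogonal projection onto the range of $W^\top$. From (2),
$$R(\theta')=\min_{J'}\|M+(J'-J)W\|_F^2=\|M\|_F^2-\|M\Pi\|_F^2.$$
The matrices $P$ and $\Pi$ have the same range, so $\|\Pi-P\|_F\le\|B-I\|_F$. Also $\|V^{-1}W\|^2\le\|B\|\le C$. Hence
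$$\|M\Pi\|_F\le\|MP\|_F+\|M\|\|B-I\|_F\le C\|MW^\top\|_F+Cr.$$
Using $JV=\Gamma X^\top$ and $I-JX=\Sigma\Gamma^{-1}$,
$$MW^\top=J\Delta-DX^\top=J\Delta_0-D_{T^c}X^\top-\Sigma\Gamma^{-1}D_TX^\top.$$
For block scalar $Z$ we have $\|ZX^\top\|_F\le\sqrt{2n}\|Z\|_F$. By (20) and Lemma 3, each of the three terms has Frobenius norm at most $Cr$. Since $R(\theta')\le R(\theta)$, (21) gives
$$\|\mu-\beta^0\|\le\sqrt{R(\theta)}+Cr.\tag{22}$$

*Calibration.* We have $\Sigma=(I-JX)\Gamma(I-JX)^\top+JJ^\top$. Therefore
$$\|M\|_F^2-\mathrm{tr}\,\Sigma=\mathrm{tr}\,D_{T^c}-2\,\mathrm{tr}(JXD_{T^c})+\mathrm{tr}(J\Delta_0J^\top)+\mathrm{tr}(\Sigma\Gamma^{-2}D_T\Sigma).$$
Since $\|J\|\le C/\sqrt n$ and $\|J\|_F\le C$, the second and third terms are at most $Cr$ in absolute value, by (20). The last is at most $\|\Sigma\|^2\,n\sqrt{p_T}\,\|\Gamma^{-1}D_T\|_F\le Cr$. Also, (20) gives
$$|\mathrm{tr}\,D_{T^c}-(1-\sigma^2)|\le Cr,\qquad|\mathrm{tr}\,D_{T^c}|\le C\sqrt{p\eta}/n.$$
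With (21) and $\|\mu-\beta^0\|\le C$, these prove (7).

Finally, (7) and (22) give $1\le\sigma^2+2R(\theta)+Cr$. For small $c_0$ this means $v\le4\{\sigma^2+R(\theta)\}$ in the original units. The remainder in (22) is $C\sqrt{v\eta/n}$ in those units, which proves (6). ∎

## E Proof of Theorem 2

For $t>0$, put $V_t^{\mathcal A}=tI+X\Theta_{\mathcal A}X^\top$ and define the reference value
$$\Phi(t)=\log\det V_t^{\mathcal A}+\sum_{g\in\mathcal A}\log(1+n\theta_g/t).$$
At least $\kappa n$ eigenvalues of $V_t^{\mathcal A}$ equal $t$. So the derivative of $\Phi$ in $\log t$ lies in $[\kappa n-G,\,n]$, and $\Phi$ is increasing. The difference $f-\Phi(v)$ is unchanged by the scaling in A.2.

**Lemma 7.** *There is $C_1=C_1(\kappa)$ such that every settled state with $e_0\ge\kappa n/5$ and $v\ge\|\beta^0_{\mathcal A^c}\|^2$ satisfies $f\le\Phi(v)+C_1n$.*

*Proof.* Let $v=1$. By (15),
$$e_0=\mathrm{tr}\,V^{-1}-\|u\|^2+\sum_g\gamma_g(s_g-\|X_g^\top u\|^2)\le\mathrm{tr}\,V^{-1}+3G/2.$$
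So the state is $(\kappa/6)$-regular. Since $y^\top u\le n$, (16) gives $\|\mu-\beta_{\mathcal A}^0\|\le C$.

On $T$ we have $h_g\ge0$, so the definition of $e_g$ gives $p_g\gamma_g/2\le\|\mu_g\|^2+\mathrm{tr}\,\Sigma_{gg}$. Define $\widetilde\gamma_g=\gamma_g$ off $T$, and
$$p_g\widetilde\gamma_g=4\|(\mu-\beta^0_{\mathcal A})_g\|^2+2\,\mathrm{tr}\,\Sigma_{gg}\quad\text{on }T.$$
Then $\Gamma\preceq4\Theta_{\mathcal A}+\widetilde\Gamma$, and $\mathrm{tr}\,\widetilde\Gamma\le C$ by Lemma 3. Thus $\mathrm{tr}\{(V_1^{\mathcal A})^{-1}V\}\le Cn$, and
$$\log\det V\le\log\det V_1^{\mathcal A}+Cn,\qquad\sum_g\log(1+\lambda_g)\le\sum_{g\in\mathcal A}\log(1+n\theta_g)+Cn.$$
By (8) and (14), $-1/2\le e_g\le h_g+\gamma_gs_g\le-1+2(p_g+1)\lambda_g$. So $\lambda_g\ge1/(8p_g)$, and
$$\sum_g\log(1+1/\lambda_g)\le G\log(9p/G)\le Cn.$$
Adding these three bounds and $y^\top u\le n$ proves the claim. ∎

**Lemma 8.** *For every $C_2$ there are $\delta,L>0$, depending only on $(\kappa,C_2)$, such that every state with $f\le\Phi(v)+C_2n$ is $\delta$-regular and has $y^\top u\le Ln$.*

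*Proof.* Let $v=1$ and $V_t=tI+X\Gamma X^\top$. The derivative of $\log\det V_t$ in $\log t$ is $t\,\mathrm{tr}\,V_t^{-1}$, which increases to $n$. Let $t\ge1$ be the smallest value at which it is at least $\kappa n/6$. Then
$$\log\det V\ge\log\det V_t-(\kappa n/6)\log t.$$
The state $(\lambda/t,t)$ has covariance $V_t$ and is $(\kappa/6)$-regular. Put $a_g=n\theta_g/(t+\lambda_g)$ and $Z=\sum_gp_ga_g$. At this state, (16) and (14) give
$$Z\le Cy^\top V_t^{-1}y\le Cy^\top u,\qquad\mathrm{tr}(V_t^{-1}V_t^{\mathcal A})\le n+3Z.$$
By the arithmetic–geometric mean inequality,
$$\log\det V_t\ge\log\det V_t^{\mathcal A}-n\log(1+3Z/n)\ge\log\det V_1^{\mathcal A}+\kappa n\log t-n\log(1+3Z/n).$$
For the prior term, use $1+n\theta_g\le t(1+a_g)(1+\lambda_g)$ and
$$\sum_g\log(1+a_g)\le G\log(1+Z/G)\le n\log(1+Z/n).$$
Altogether,
$$C_2n\ge f-\Phi(1)\ge y^\top u+(5\kappa n/6-G)\log t-2n\log(1+Cy^\top u/n).$$
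Since $G\le\kappa n/3$, this forces $y^\top u\le Ln$ and $t\le L$ for a constant $L$. Hence $\mathrm{tr}\,V^{-1}\ge\mathrm{tr}\,V_t^{-1}\ge\kappa n/(6L)$. ∎

We now follow the algorithm. Put
$$v_*=8(\sigma^2+\|\beta^0_{\mathcal A^c}\|^2)/\kappa,\qquad C_2=C_1+\log\{128(1+K)/\kappa\}.$$
Take $\delta,L$ from Lemma 8, and work on the event of Lemma 6 for these values. Call a state *admissible* if $f\le\Phi(v)+C_2n$. Lemma 6 applies to every settled admissible state, and has two consequences.

**(i)** *A settled admissible state with $v\ge v_*$ has $e_0\ge\kappa n/5$.*

To see this, scale to $v=1$, and let $\Pi$ project onto the orthogonal complement of the range of $V^{-1/2}X_{\mathcal A}$. Its rank is at least $\kappa n$. By (14), $\mathrm{tr}(\Pi B)\le n\sigma^2+2n\|\beta^0_{\mathcal A^c}\|^2\le\kappa n/4$. Therefore
$$\|B-I\|_F^2\ge\|\Pi B\Pi-\Pi\|_F^2\ge\mathrm{tr}\,\Pi-2\,\mathrm{tr}(\Pi B)\ge\kappa n/2.$$
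Since $\sigma^2<1$, (19) gives $e_0\ge\kappa n/4-CH\ge\kappa n/5$.

**(ii)** *At a settled admissible state with $v\le\sigma^2/2$, the algorithm does not decrease $v$.*

Indeed, (19) gives $(\sigma^2/v-1)e_0\le CH$, so $e_0\le CH\le\eta$.

By Lemma 1, every run of action 1 is finite. Let $v_j$ and $f_j$ be the values at the $j$-th settled state. We show by induction that
$$v_j\ge\sigma^2/4,\qquad f_j\le\Phi(\max\{v_j,2v_*\})+C_1n.\tag{23}$$

For $j=1$, Lemma 2(b) gives $v_1=v_0\ge\sigma^2+\|\beta^0\|^2$. Also $e_0\ge n-\|y\|^2/v_0=n/2$. So Lemma 7 gives (23).

Suppose (23) holds for $j$. By (B3), $2v_*\le64(1+K)v_j/\kappa$, so $f_j\le\Phi(v_j/2)+C_2n$. Every state from the $j$-th settled one up to and including the next has $v\ge v_j/2$ and $f\le f_j$. All of them are therefore admissible. If the algorithm does not stop at $j$, then (ii) gives $v_{j+1}\ge\sigma^2/4$. There are two cases for the second bound.

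- If $v_{j+1}\ge v_*$, then (i) and Lemma 7 give $f_{j+1}\le\Phi(v_{j+1})+C_1n$.
- If $v_{j+1}<v_*$, then $v_j<2v_*$, so $f_{j+1}\le f_j\le\Phi(2v_*)+C_1n$.

This proves (23). It also shows that every state from the first settled one onward is admissible.

At the initial state, $\log\det V\le n\log\{v_0(1+2p/n)\}$ by Lemma 2(a). Hence $f\le n\log(CNv_0/n)$ there. By Lemma 1, after $k$ updates,
$$v^{(k)}\le C(N/n)\,v_0\exp\{-ck/(nN)\}.\tag{24}$$

If $\sigma>0$, then (23) and (24) give the bound on the number of cycles. The final state is $\eta$-stationary, and it is $\delta$-regular by Lemma 8. Since $\eta<\kappa n/5$, (i) shows that $v<v_*\le C\sigma^2$. Theorem 1 and (22) complete part (a).

If $\sigma=0$, then $v_*=0$, and by (i) the algorithm never stops. At every admissible state, Lemma 8 and (16) give $\|\mu-\beta^0\|^2\le Cv$. Now (24) proves part (b). ∎

## F Lower bound and variable selection

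### F.1 Proof of Theorem 3

Apply Lemma 2(b) with $\delta=\kappa$ and $a=0$, bounding each distance by $\|w_g\|$. This gives an event that depends only on $X$ and has probability at least $1-Ce^{-cn}$. On it, for every $w$ supported on the groups with $\theta_g>0$,
$$(1-\kappa/16)\sqrt n\,\|w\|\le\|Xw\|+\sqrt{p_{\mathcal A}}\,\|w\|+\sqrt K\sigma\,(w^\top\Theta^{-1}w)^{1/2}.$$
So under the prior $\beta\sim N(0,\Theta)$, the posterior covariance has norm at most $C\sigma^2/n$. Its trace is $R(\theta)$. Anderson's inequality and (10) give, for such $X$,
$$\mathbb P\left(\|\widehat\beta-\beta\|<\sqrt{R(\theta)}-C\sigma\sqrt{H/n}\ \Big|\ X,y\right)\le e^{-2H}.$$
The median of $\chi_k^2$ is below $k$, so the prior gives $\mathcal B(\theta)$ mass at least $2^{-G}\ge e^{-H}$. Conditioning on $\beta\in\mathcal B(\theta)$ leaves the law of $X$ unchanged. The event above then has probability at most $e^{-H}+Ce^{-cn}$. Some $\beta^0\in\mathcal B(\theta)$ has probability no larger than this average. ∎

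### F.2 Proof of Theorem 4

Scale to $v=1$, so that $\sigma^2\ge c$ by Theorem 2. We may assume $t\ge\sqrt d$ and that $\rho/t$ exceeds a large constant, since otherwise the bound is at least $G$. In particular, $\rho$ and $d$ are large.

A Gaussian vector satisfies $\mathbb E\|\beta_g\|^4\le3(\mathbb E\|\beta_g\|^2)^2$. By Hölder's inequality,
$$(\mathbb E_q\|\beta_g\|)^2\asymp\mathbb E_q\|\beta_g\|^2=(d+h_g-e_g)\gamma_g\asymp d\gamma_g.$$
So the coefficient of $\|b_g\|$ in (5) is $w_g\asymp t/(\sqrt{nd}\,\gamma_g)$. By (15), $\|\mu_g\|=\gamma_g\|X_g^\top u\|\le3\gamma_g\sqrt{nd}$. Comparing the criterion at $\widetilde\beta$ and at $\mu$ gives
$$\|X(\widetilde\beta-\mu)\|^2+\sum_g\|\widetilde\beta_g-\mu_g\|^2/\gamma_g\le\sum_gw_g\|\mu_g\|\le CtG.\tag{25}$$

Let $c_1$ be a small constant. Call a group *exceptional* if it lies in $E$, or is active with $d\lambda_g\le c_1\rho$, or is inactive with $d\lambda_g\ge c_1t$. By (19), $|E|\le CH/d$. Every other exceptional group contributes at least $ct^2/d$ to $\|\Omega(\Theta'-\Gamma)\|_F^2$, which is at most $C\eta$ by Lemma 4. So there are at most $C\eta d/t^2$ exceptional groups.

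*Missed groups.* If $g$ is active and not exceptional, then (15) and Lemma 4 give
$$\|\mu_g\|^2/\gamma_g\ge\gamma_gs_g-\tfrac32\ge\frac{c\,d\lambda_g}{1+\lambda_g}-\tfrac32\ge c\rho.$$
By (25), at most $CtG/\rho$ such groups have $\widetilde\beta_g=0$.

*False selections.* Let $F$ be the set of selected groups that are inactive and not exceptional. Put $x=X(\mu-\widetilde\beta)$, so that $y-X\widetilde\beta=u+x$. For $g\in F$, the optimality condition of (5) is
$$X_g^\top(u+x)=\widetilde\beta_g/\gamma_g+w_g\widetilde\beta_g/(2\|\widetilde\beta_g\|).$$
Hence $\|X_g^\top x\|\ge w_g/2-3\sqrt{nd}\ge(c/c_1-3)\sqrt{nd}$, with $c$ independent of $c_1$. By (13),
$$|F|\,(c/c_1-3)^2nd\le\|X_F^\top x\|^2\le C(|F|d+n)\|x\|^2.$$
By (25), $\|x\|^2\le CtG\le Cn$. For small $c_1$, the term containing $|F|d$ on the right is absorbed by the left side. This leaves $|F|\le CtG/d\le CtG/\rho$. Adding the three counts proves the theorem. ∎
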